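# Optimal Generation of XML Documents under Constraints, without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract** Abiteboul, Amsterdamer, Deutch, Milo and Senellart proposed two probabilistic generators of XML document skeletons under key, inclusion and domain constraints. The maximum-likelihood *continuation-test generator* may run forever. For the *restart generator*, no optimization algorithm was given, and the number of restarts may be unbounded.

We solve the optimization problem for restart generators, for all schemas and all Boolean combinations of linear counting constraints. Our algorithm is randomized, uses an NP oracle, and runs in expected time polynomial in the schema, the corpus and $1/\varepsilon$. With high probability it finds a generator whose log-likelihood per document is within $\varepsilon$ of the supremum. Such a generator may need doubly exponentially many restarts. Nevertheless, with the same oracle, its distribution can be sampled exactly in expected polynomial time, without discarding any document. The oracle cannot be removed unless NP = RP. For a fixed schema it is not needed, and at fixed accuracy both learning and generation take expected linear time, up to an additive polylogarithmic term.

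Finally, we show that it is undecidable whether all continuation-test generators learned for a given schema terminate, and that auxiliary labels make every binary schema safe.

## 1 Introduction

This paper concerns the problem of fitting a probabilistic generator to a corpus of XML documents that obey a schema and integrity constraints. One asks four things of such a generator. Its output should be valid, it should make the corpus as likely as possible, it should terminate, and it should be fast.

Without constraints, relative frequencies achieve all four [1, 9]. With constraints, Abiteboul et al. [1] define two kinds of generators, each with a drawback.

*Continuation-test generators* ask an NP oracle, before each choice, which options can still lead to a valid document. For binary schemas, an optimal one can be computed with the same oracle. However, its termination probability can be arbitrarily small [1, Theorems 4 and 5].

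*Restart generators* ignore the constraints and start again whenever the result is invalid. They produce the natural conditional distribution. But no algorithm for optimizing them is given in [1], and an example there shows that the number of restarts can tend to infinity as the likelihood approaches its supremum.

The authors ask whether the two approaches can be combined. They also ask which schemas guarantee termination, and whether schemas can be translated into ones that do. We answer these questions. As in the main part of [1], we generate document skeletons; data values can be added as in [1, Section 6].

*Optimal generators.* A *planned generator* first draws a plan, which states how many times each transition of the schema will be used. It then produces a document that follows the plan, using a determinant as its continuation test.

Our main result (Theorem 1) states that, with an NP oracle, a restart generator within $\varepsilon$ of optimal can be learned in randomized polynomial time, and then simulated exactly by a planned generator. The schema is part of the input, and may be recursive and non-binary. The mean size of the output is at most $1+\varepsilon$ times that of the corpus. So the oracle that [1] spends on local tests suffices to obtain all four properties. For a fixed schema, no oracle is needed.

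*The number of restarts.* We show that $(m/\varepsilon)^{c}$ expected trials always suffice for near-optimality, where $m$ is the mean document size and $c$ is exponential in the schema. An exponential $c$ is also necessary (Theorems 2 and 3). Neither learning nor generation can therefore afford to run the restart generator. Our learning algorithm rests on a tail bound (Lemma 6) that depends neither on the acceptance probability nor on the range of the parameters.

*Termination of continuation tests.* Call a schema *safe* if the continuation-test generator learned from every corpus terminates almost surely. Safety is undecidable, even when all nodes other than the root are leaves (Theorem 5). It can, however, be enforced with auxiliary labels, at a logarithmic cost in log-likelihood per document (Proposition 2).

*Outline.* Sections 2 and 3 give the definitions and state the main theorem. Section 4 bounds the number of restarts. Section 5 shows how to draw a plan, and Section 6 how to learn the generator. Section 7 treats continuation-test generators. Section 8 discusses related work, and Section 9 concludes.

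## 2 Preliminaries

### 2.1 Schemas and Profiles

A *schema* has a root label. It gives each inner label a deterministic automaton that reads the labels of the children, followed by an end marker. A *document* is a finite labeled ordered tree accepted by the schema.

We view a schema as a context-free grammar whose nonterminals are the states. A transition from $q$ to $q'$ is the rule

- $q\to q_a\,q'$ if it reads an inner label $a$ whose automaton starts in $q_a$;
- $q\to q'$ if it reads a leaf label;
- $q\to\epsilon$ if it reads the end marker.

Documents correspond bijectively to derivation trees from the initial state $q_0$ of the root. We delete the states that derive no finite tree, and the rules that mention them.

Let $Q$ be the set of remaining states, $E$ the set of transitions, $E_q$ those leaving $q$, and $n=|E|$. The vector $c_e\in\mathbb N^Q$ counts the states on the right-hand side of $e$. Unit vectors are written $1_q$ and $1_e$.

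The *profile* $x(d)\in\mathbb N^E$ of a document $d$ counts the uses of each transition. The *size* of $d$ is $\|x(d)\|=\sum_e x_e(d)$, which is between one and two times its number of nodes.

### 2.2 Counting Constraints

**Definition 1** A *counting constraint* is a Boolean combination $\varphi$ of linear inequalities on the profile, with integer coefficients in binary. A document is *valid* if its profile satisfies $\varphi$. We write $V$ for the set of profiles of valid documents, and $|S|$ for the size of the schema $S$ together with $\varphi$.

The constraints of [1] are keys $\mathrm{uniq}(a)$, inclusions $a\subseteq b$, and domains $\mathrm{dom}(a)$, all on leaf labels. Domains are nonempty, and labels related by an inclusion have the same domain.

These are counting constraints, as is essentially known [1, 13]. Let $\preceq$ be the reflexive and transitive closure of the inclusions, and $\#a$ the number of $a$-leaves. A document admits values satisfying the constraints if and only if, for all $a\preceq b$:

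- $\#a>0$ implies $\#b>0$;
- if $a$ is a key, then $\#a\le\#b$ and $\#a\le|\mathrm{dom}(a)|$.

Necessity is clear. For sufficiency, enumerate each domain and give the $b$-leaves exactly the first $y_b$ values. Here $y_b$ is the maximum, over $a\preceq b$, of $\#a$ if $a$ is a key and of $\min(1,\#a)$ otherwise.

In particular, over infinite domains the pair $\mathrm{uniq}(a)$, $a\subseteq b$ expresses $\#a\le\#b$. All our lower bounds use only such pairs.

### 2.3 The Documents of a Profile

For $x\in\mathbb N^E$, let
$$\nu_q=\sum_{e\in E_q}x_e,\qquad \rho(x)=\sum_{q}\sum_{e\in E_q}x_e(1_q-c_e).$$
If a forest of derivation trees has profile $x$, then $\rho(x)$ counts its roots.

When $\rho(x)\ge0$, let $\Gamma(x)$ be the square matrix, indexed by the states with $\nu_q>0$, whose row $q$ is $\sum_{e\in E_q}x_e(1_q-c_e)$. The next formula is classical [7, 14]. We include a proof because our generator follows it.

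**Lemma 1** *Let $\rho(x)\ge0$, and fix a list of roots containing $\rho(x)_q$ copies of each state $q$. The number of forests with these roots and profile $x$ is*
$$N(x)=\det\Gamma(x)\cdot\frac{\prod_{q:\,\nu_q>0}(\nu_q-1)!}{\prod_e x_e!}.$$

*Proof* We use induction on $\|x\|$. For $x=0$ the formula gives 1. If $x\ne0$ and $\rho(x)=0$, there is no forest, and the rows of $\Gamma(x)$ sum to zero.

Otherwise pick a root $q$. Expanding it, we must show that $N(x)=\sum_eN(x-1_e)$, the sum being over $e\in E_q$ with $x_e>0$.

If $\nu_q=1$, no rule used by $x$ produces $q$. Column $q$ is then a unit vector, and deleting row and column $q$ preserves the determinant.

If $\nu_q\ge2$, passing to $x-1_e$ multiplies the quotient of factorials by $x_e/(\nu_q-1)$ and subtracts $1_q-c_e$ from row $q$. By linearity in that row,
$$\sum_e x_e\det\Gamma(x-1_e)=(\nu_q-1)\det\Gamma(x).\qquad\square$$

Thus $x\in V$ if and only if $\rho(x)=1_{q_0}$, $\det\Gamma(x)>0$ and $\varphi(x)$ holds. This can be tested in polynomial time for $x$ in binary.

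**Lemma 2** *The set $V$ is a finite disjoint union of* cells*. Each cell is the set of integer points of a polyhedron described with $\mathrm{poly}(|S|)$ bits, and its points all have the same support. There is a computable $R=2^{\mathrm{poly}(|S|)}$ such that every $x\in V$ satisfies $x\ge f$ for some $f\in V$ with $\|f\|\le R$.*

*Proof* Fix the support of $x$ and suppose $\rho(x)=1_{q_0}$. By the matrix-tree theorem, $\det\Gamma(x)$ is a sum over the arborescences rooted at $q_0$ that span the used states. The arc $qq'$ has weight $\sum_{e\in E_q}x_ec_e(q')$. So the determinant is a polynomial in $x$ with nonnegative coefficients and degree less than $|Q|$, and its positivity depends only on the support. The cells are obtained by fixing the support and the truth values of the inequalities in $\varphi$.

The polyhedron of a cell lies in the nonnegative orthant. Each of its points is a convex combination of vertices plus a nonnegative combination of at most $n$ integer rays, all of polynomial bit size. Subtracting the integer parts of the coefficients of the rays gives $f$. $\square$

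## 3 Generators

### 3.1 Restart Generators and Weights

A *restart generator* (r-generator) assigns probabilities to the transitions of each state. It runs independent *trials* of the resulting probabilistic grammar until one gives a valid document.

It is convenient to let the probabilities sum to less than one. A *weight vector* is a $w\in(0,1]^E$ with $\sum_{e\in E_q}w_e\le1$ for all $q$. It has *slack* $\delta$ if all these sums are at most $1-\delta$. Put
$$w^x=\prod_ew_e^{x_e},\qquad Z(w)=\sum_{d\text{ valid}}w^{x(d)},\qquad {\Pr}_w(d)=\frac{w^{x(d)}}{Z(w)}\quad(d\text{ valid}).$$

Read the missing mass as the probability of aborting a trial. Then the total weight of all documents is at most 1, and under slack $\delta$,
$$\sum_{d:\ \|x(d)\|>t}w^{x(d)}\le(1-\delta)^t.\tag{1}$$

Our algorithms represent $w$ by the rational vector $\lambda=-\ln w$, written in binary.

### 3.2 Quality and Optimality

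A *corpus* $D$ is a nonempty bag of valid documents. We write $|D|$ for the number of documents and $\|D\|$ for their total size, counting duplicates. Let $\mu$ be their mean profile, and $m=\|\mu\|\ge1$ their mean size.

The *quality* of a generator is the product, over the corpus, of the probabilities that it outputs each document [1]. The supremum over r-generators need not be attained [1, Example 6], so we allow an error.

**Definition 2** An r-generator is *$\varepsilon$-optimal* if its quality is at least $e^{-\varepsilon|D|}$ times the supremum over all r-generators for the schema.

Replacing $\varepsilon$ by $\varepsilon/|D|$ gives a factor $1-\varepsilon$ on the quality itself. Define
$$L(w)=\sum_e\mu_e\ln w_e-\ln Z(w),\qquad L^*=\sup_wL(w).$$
Since $Z$ is monotone, for $0\le\delta\le1/2$ we have
$$L((1-\delta)w)\ge L(w)-2\delta m.\tag{2}$$

**Lemma 3** *For each weight vector $w$ there is an r-generator $G_w$ with output distribution $\Pr_w$, whose trials terminate almost surely and succeed with probability at least $Z(w)$. The supremum of the quality over all r-generators is $e^{|D|L^*}$.*

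*Proof* We use the standard renormalization [8]. Let $\tau_q\in(0,1]$ be the total weight of the trees derived from $q$. Give $e\in E_q$ the probability $w_e\tau^{c_e}/\tau_q$. These probabilities sum to one at each state. A trial produces $d$ with probability $w^{x(d)}/\tau_{q_0}$, and these numbers also sum to one. This proves the first claim, and $G_w$ has quality $e^{|D|L(w)}$.

Conversely, take an r-generator of positive quality with probabilities $p$. A trial ends in an invalid document with probability at most $1-Z(p)$. So a valid $d$ is output with probability at most $p^{x(d)}/Z(p)$, and the quality is at most $e^{|D|L(p)}$.

The vector $p$ may have zero entries, but only where $\mu_e=0$. By (2), we can create slack at an arbitrarily small loss. By (1), $Z$ is continuous on the nonnegative vectors of a given positive slack, so we can then make all entries positive. Hence $L(p)\le L^*$. $\square$

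Accordingly, we call $w$, or $\lambda$, *$\varepsilon$-optimal* if $L(w)\ge L^*-\varepsilon$.

### 3.3 Planned Generators

The *planned generator* of $w$ works in two phases.

1. Draw a *plan* $x\in V$ with probability $W(x)/Z(w)$, where $W(x)=N(x)w^x$.
2. Generate the document from $q_0$, in any fixed order, letting $x$ record the unused part of the plan. At a state $q$ with $\nu_q=1$, take the only transition left. Otherwise, take $e\in E_q$ with $x_e>0$ with probability
$$\frac{x_e\det\Gamma(x-1_e)}{(\nu_q-1)\det\Gamma(x)}.$$
In both cases, decrease the count of the chosen transition.

By Lemma 1, each choice has probability $N(x-1_e)/N(x)$. So the second phase stops after exactly $\|x\|$ steps and returns a uniformly random document with the planned profile. The output distribution is therefore $\Pr_w$.

**Example 1** Let the root have content $(a\mid b)^*$, with the constraint $\#a\le\#b$. A plan consists of $i$ uses of $a$, $j\ge i$ uses of $b$, and one end marker. Here $\Gamma(x)=(1)$ and $N(x)=\binom{i+j}i$. The second phase draws the letters without replacement. The determinant gives the end marker probability zero as long as a letter remains.

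We can now state the main result.

**Theorem 1** *There is a randomized algorithm that, given a schema $S$ with a counting constraint, a corpus $D$, and $\varepsilon,\beta\in(0,1/2]$, computes a weight vector $w$ with the following property. With probability at least $1-\beta$, the generator $G_w$ is $\varepsilon$-optimal and its output has mean size at most $(1+\varepsilon)m$.*

*In all cases, the planned generator of $w$ terminates almost surely, outputs only valid documents, and has exactly the distribution of $G_w$. The expected costs are as follows.*

*(i) With an NP oracle, learning takes time polynomial in $|S|$, $\|D\|$, $1/\varepsilon$ and $\log(1/\beta)$. Drawing a plan $x$ takes time polynomial in $|S|$ and $\log(\|D\|/\varepsilon)$. Each transition then takes time $\mathrm{poly}(|S|,\log\|x\|)$, without the oracle.*

*(ii) For fixed $S$ and without an oracle, learning takes time $O(\|D\|)+\varepsilon^{-2}\,\mathrm{polylog}(\|D\|/(\varepsilon\beta))$. Drawing a plan takes time $\mathrm{polylog}(\|D\|/\varepsilon)$. Each transition then takes $O(1)$ operations on words of $O(\log\|x\|)$ bits. The constants and the polylogarithmic exponents depend on $S$.*

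The costs per transition follow from the formula in the second phase. The rest of the proof occupies Sections 4.1, 5 and 6.1.

## 4 The Number of Restarts

### 4.1 An Upper Bound

We first confine the search for $w$ to a bounded region. The truncation in the proof adapts an argument of Straszak and Vishnoi [23] for distributions of finite support. Here the support is infinite, and the truncated vector must remain a weight vector.

**Theorem 2** *There is a computable $c=2^{\mathrm{poly}(|S|)}$ with the following property. For every corpus and every $\varepsilon\in(0,1/2]$, with $\delta=\varepsilon/(8m)$, some $\varepsilon$-optimal $w$ has slack $\delta$, has all entries at least $\delta^c$, and satisfies $Z(w)\ge\delta^c$. In particular, $G_w$ needs at most $(8m/\varepsilon)^c$ trials on average.*

*Proof* Multiply an $\varepsilon/4$-optimal vector by $1-2\delta$. By (2), the result $w$ is $3\varepsilon/4$-optimal, and it has slack $2\delta$. Let $\lambda=-\ln w$.

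Let $F$ be the set of minimal elements of $V$. By Lemma 2 they have norm at most $R$. Choose $f\in F$ minimizing $\lambda\cdot f$. Then $\lambda$ lies in the pointed cone
$$\{g\ge0:\ g\cdot(f'-f)\ge0\text{ for all }f'\in F\}.$$
By Cramer's rule and Carathéodory's theorem, $\lambda=\sum_{i\le n}t_ig_i$, where $t_i\ge0$ and the $g_i$ are integer vectors of the cone with entries at most $n!R^n$.

For every $x\in V$, the number $g_i\cdot(x-f)$ is a nonnegative integer. Averaging over the corpus gives $g_i\cdot(\mu-f)\ge0$.

For $0<T\le\infty$, define
$$w_T=\exp\Big(-\sum_i\min(t_i,T)\,g_i\Big),\qquad Y(T)=\sum_{d\text{ valid}}\exp\Big(-\sum_i\min(t_i,T)\,g_i\cdot(x(d)-f)\Big).$$
Then $w_\infty=w$, $Y(T)=Z(w_T)/w_T^f\ge1$, and
$$L(w_T)=-\sum_i\min(t_i,T)\,g_i\cdot(\mu-f)-\ln Y(T).\tag{3}$$
An entry of $w_T$ either equals that of $w$ or is at most $e^{-T}$. So $w_T$ has slack $\delta$ as soon as $ne^{-T}\le\delta$.

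*Bounding $Y(T)$.* For such $T$, adding $\delta/n$ to every entry of $w_T$ gives a weight vector $u$. If $x\ge f'\in F$, then
$$w_T^x\le(w_T/u)^{f'}u^x\le w_T^{f'}(n/\delta)^Ru^x\le w_T^{f}(n/\delta)^Ru^x.$$
The last step holds because $-\ln w_T$ is in the cone. Summing over the valid documents gives $Y(T)\le(n/\delta)^R$.

*Truncating.* Take $T=(R+1)\ln(n/\delta)$, and consider the term of a document $d$ in $Y(2T)$. Suppose $g_i\cdot(x(d)-f)=0$ whenever $t_i>2T$. Then this term equals the term of $d$ in $Y(\infty)$. Otherwise, by integrality, it is at most $e^{-T}$ times the term of $d$ in $Y(T)$. Therefore
$$Y(2T)\le Y(\infty)+e^{-T}Y(T)\le(1+\delta)Y(\infty).$$

Truncation does not decrease the first term of (3). So $L(w_{2T})\ge L(w)-\delta\ge L^*-\varepsilon$. The entries of $w_{2T}$ are at least $\exp(-2Tn\cdot n!R^n)$, and $Z(w_{2T})\ge w_{2T}^f$ with $\|f\|\le R$. This gives $c$. $\square$

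### 4.2 A Lower Bound

The exponent must be exponential, even for documents of constant size.

**Theorem 3** *For each $k\ge1$ there are a non-recursive schema with $O(k)$ transitions, $k$ keys and $k$ inclusions, and a corpus of $2k$ documents of constant size, with the following property. For $0<\varepsilon\le1/(64k^2)$, every $\varepsilon$-optimal r-generator needs on average at least*
$$\frac{(4k\sqrt\varepsilon)^{-2^k}}{2k}\ \ge\ \frac{2^{2^k}}{2k}\quad\text{trials.}$$

*Proof* The root has content $(r_0\mid\dots\mid r_{k-1})(p_0\mid\dots\mid p_k)^*$, with a single state for the loop. The element $r_i$ has the fixed children $a_ia_i$, and $p_j$ has the fixed children $b_jb_{j-1}b_{j-1}$. We require $\#a_i\le\#b_i$ for $0\le i<k$.

A document starting with $r_i$ is thus valid exactly when $\#p_i+2\#p_{i+1}\ge2$. The corpus consists of $r_ip_ip_i$ and $r_ip_{i+1}$, for $0\le i<k$.

Give $p_j$ probability $t^{2^j}$, and give $r_i$ probability proportional to $t^{-2^{i+1}}$. Up to a common factor, a valid document starting with $r_i$ has weight $t^h$, where $h=\sum_j2^j\#p_j-2^{i+1}\ge0$. We have $h=0$ exactly for the documents of the corpus. As $t\to0$, the output distribution tends to the uniform distribution on the corpus. No distribution has higher quality, so $L^*=-\ln(2k)$.

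Now take an $\varepsilon$-optimal r-generator, and let $\pi_j$ be its probability for $p_j$. Its trials terminate, since the end marker has positive probability. The Kullback–Leibler divergence of the uniform distribution on the corpus relative to its output distribution is at most $\varepsilon$. By Pinsker's inequality, their total variation distance is at most $\sqrt{\varepsilon/2}\le1/(10k)$. So each corpus document is output with probability between $0.4/k$ and $0.6/k$.

Comparing $r_ip_{i+1}$ with $r_ip_ip_i$ gives $\pi_{i+1}\le2\pi_i^2$. Comparing the valid document $r_0p_0p_0p_0$ with $r_0p_0p_0$ gives $\pi_0\le2k\sqrt\varepsilon$. Hence
$$2\pi_k\le(4k\sqrt\varepsilon)^{2^k}.$$
If a trial succeeds with probability $A$, then $r_{k-1}p_k$ is output with probability at most $\pi_k/A$. So $A\le2.5\,k\pi_k$, and the bound on $1/A$ follows. $\square$

## 5 Drawing a Plan

**Theorem 4** *Given $S$ with $V\ne\emptyset$, a rational $\delta\in(0,1/2]$, and a rational vector $\lambda$ such that $w=e^{-\lambda}$ has slack $\delta$, one can draw $x\in V$ with probability exactly $W(x)/Z(w)$. With an NP oracle, the expected time is polynomial in the bit size of the input. For fixed $S$, the same holds without an oracle.*

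By Lemma 1 and Stirling's series, $\ln W(x)$ can be computed to $b$ bits in time polynomial in $b$, the input size and $\log\|x\|$. A coin whose bias can be approximated in this way can be tossed exactly in expected polynomial time. One compares the bias with a uniform real number whose bits are drawn on demand.

### 5.1 The General Case

Let $\gamma=1-\delta/2$. Choose $M\ge\max(R,1/\delta)$ such that $M+1$ is a power of two and
$$\gamma^M(M+1)^n\le(\min_ew_e)^R.$$
There is such an $M$ with polynomially many bits. Let $V_M=\{x\in V:\|x\|\le M\}$.

An *envelope with ratio $K$* is a function $\hat W$ on $V_M$ such that $W\le\hat W\le KW$. Its values must be powers of two, with exponents computable in polynomial time. Given an envelope with maximum $\hat W^*$, put
$$s=\frac{\hat W^*}{(M+1)^n},\qquad U(x)=\max\Big(1,\frac{\hat W(x)}s\Big),$$
$$\Omega=\{\bot\}\cup\{(x,i):x\in V_M,\ 1\le i\le U(x)\}.$$

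Each $U(x)$ is an integer at most $(M+1)^n$. By Lemma 2, $\hat W^*\ge(\min_ew_e)^R$, so $\gamma^M\le s$. Moreover $(M+1)^n=\hat W^*/s\le KZ(w)/s$. Hence
$$1/\delta\le(M+1)^n\le|\Omega|\le1+(M+1)^n+KZ(w)/s\le3KZ(w)/s.\tag{4}$$

The sampler repeats the following round until it accepts a profile.

1. Draw a uniform element of $\Omega$.
2. If it is $(x,i)$, accept $x$ with probability $W(x)/(sU(x))$.
3. If it is $\bot$, simulate one trial with weights $w/\gamma$, aborting with the missing mass. Keep only the counts of used transitions and of pending states. If the trial ends with a profile $x\in V\setminus V_M$, accept $x$ with probability $\gamma^{\|x\|}/s$.

Every $x\in V$, inside or outside $V_M$, is accepted in a round with probability $W(x)/(s|\Omega|)$. So the output has the required distribution. By (4), the expected number of rounds is at most $3K$.

The vector $w/\gamma$ has slack $\delta/2$, so the simulation takes at most $2/\delta$ steps on average. By (4), it is started with probability at most $\delta$. Its expected cost per round is therefore polynomial.

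It remains to provide an envelope, compute its maximum, and sample from $\Omega$. With an NP oracle, we proceed as follows.

- Approximating $\log_2W(x)$ within $1/2$ gives an envelope with ratio 4.
- Its exponents have polynomially many bits, so binary search with the oracle finds $\hat W^*$.
- Membership in $\Omega$ is decidable in polynomial time. We can therefore apply the theorem of Bellare, Goldreich and Petrank [3]. For every NP relation, it gives a randomized polynomial-time algorithm with an NP oracle that outputs an exactly uniform witness with at least constant probability, and otherwise reports failure.

This proves the first part of Theorem 4.

### 5.2 The Case of a Fixed Schema

We replace the oracle by Lenstra's algorithm [17], in the form given in [15, Section 6.7]. It applies to a rational polytope in fixed dimension, given by a bound on the bit size of its inequalities and by an exact separation oracle. In oracle-polynomial time, it finds an integer point of the polytope or reports that there is none. By binary search, it also optimizes linear forms over the integer points.

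**Lemma 4** *Fix $n$. Let $P\subseteq[0,M]^n$ be a polytope given in this way, and let $\mathcal C$ be a class of $\mathbb Z^n$ modulo $n$. In polynomial time one can describe a set $X\supseteq P\cap\mathcal C$ of integer points with $|X|=O(|P\cap\mathbb Z^n|)$. The size of $X$ can be computed in polynomial time, and $X$ can be sampled uniformly in expected polynomial time.*

*Proof* Let $Y=P\cap\mathcal C$. If $Y$ is empty, take $X=\emptyset$. Otherwise find $v\in Y$.

Suppose $u_1,\dots,u_{i-1}$ have been chosen. Search a basis of the linear forms vanishing on them for a form $\ell_i$ that is not constant on $Y$. If there is one, let $u_i\in Y-v$ maximize $|\ell_i|$. The process stops with $r\le n$ independent vectors whose span contains $Y-v$.

For $y\in Y$, write $y-v=\sum_jt_ju_j$. Applying $\ell_i$ gives $|t_i|\le1+\sum_{j>i}|t_j|$, so $|t_i|<2^n$. Let $X$ consist of the integer points of
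$$v+\Big\{\sum_it_iu_i:-2^n\le t_i<2^n\Big\}.$$

The vectors $u_i/n$ are integral. So this region is tiled by $(2^{n+1}n)^r$ integer translates of $v+\{\sum_it_iu_i/n:0\le t_i<1\}$. That tile lies in the convex hull of $v,v+u_1,\dots,v+u_r$, hence in $P$. This bounds $|X|$. The integer points of the tile represent a finite quotient of lattices, which can be counted and sampled using the Smith normal form. $\square$

Split $V_M$ into *pieces* by fixing the cell of $x$ and the value of $\lfloor\log_2x_e\rfloor$ for each $e$ in its support. There are $O(\log^nM)$ pieces, each the set of integer points of an explicit polytope.

**Lemma 5** *For fixed $S$, there is an envelope with ratio $O(1)$ such that, on each piece, every set $\{x:\hat W(x)\ge2^j\}$ is the set of integer points of a polytope. The inequalities of this polytope have polynomial bit size, and it has a polynomial-time exact separation oracle.*

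*Proof* By Lemma 1 and Stirling's formula,
$$N(x)=\Theta(1)\cdot\det\Gamma(x)\prod_q\nu_q^{-1/2}\prod_ex_e^{-1/2}\cdot2^{H(x)},\qquad H(x)=\sum_q\sum_{e\in E_q}x_e\log_2\frac{\nu_q}{x_e},$$
where the indices range over the used states and transitions.

On a piece, the factors before $2^{H(x)}$ vary by a bounded ratio. For the determinant, this follows from its expression as a polynomial with nonnegative coefficients in the proof of Lemma 2. Hence
$$\log_2W(x)=\kappa+H(x)-\lambda\cdot x/\ln2+O(1),$$
with a computable $\kappa$ that depends only on the piece.

By the chain rule for entropy, $H$ is a sum of fewer than $n$ terms $h(a,b)$. Here $a,b\ge1$ are sums of coordinates of $x$ with $a+b\le M$, and
$$h(a,b)=\min_{0<p<1}\big(-a\log_2p-b\log_2(1-p)\big).$$
Let $J=4M^2$. For $0<k<J$, let $\alpha_k$ be a rational number within $J^{-3}$ of $-\log_2(k/J)$, computed on demand by a fixed procedure. Put
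$$\tilde h(a,b)=\min_{0<k<J}(a\alpha_k+b\alpha_{J-k}).$$

Clearly $\tilde h\ge h-1$. The choice $k=\lfloor Ja/(a+b)\rfloor$ gives $\tilde h\le h+O(1)$. The second differences of $-\log_2(k/J)$ are at least $J^{-2}>4J^{-3}$, so the sequence $\alpha_k$ is convex. For rational $a,b\ge0$, binary search therefore finds an exact minimizer $k$.

Replace $h$ by $\tilde h$, round the other coefficients to within $1/M$, and add a suitable constant. We obtain a concave, piecewise linear function $\Phi$ with rational coefficients, such that on the piece
$$\log_2W+1\le\Phi\le\log_2W+O(1).$$
Its value and an active linear function at a rational point are computable in polynomial time. Take $\hat W=2^{\lfloor\Phi\rfloor}$. The required polytopes are given by $\Phi\ge j$. $\square$

Lenstra's algorithm now finds $\hat W^*$. To sample from $\Omega$, partition $\Omega\setminus\{\bot\}$ into polynomially many blocks. For each piece, one block has $i=1$. The others have $2^{j-1}<i\le2^j$ and $\hat W(x)\ge2^js$, for $1\le j\le n\log_2(M+1)$.

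Each block is the product of the integer points of a polytope $P$ with an interval. For each class $\mathcal C$, cover $P\cap\mathcal C$ by the set $X$ of Lemma 4. Sample uniformly from the disjoint union of $\{\bot\}$ and all the enlarged products. Retain the sample if it is $\bot$ or if its point lies in the corresponding $P\cap\mathcal C$. This happens with constant probability, and a retained sample is uniform in $\Omega$. This completes the proof of Theorem 4. $\square$

## 6 An Optimal Generator

### 6.1 Learning from Plans

We now regard $L$ as a function of $\lambda$. It is concave, by Hölder's inequality. Under positive slack, its gradient is $\mathbb E_\lambda[x]-\mu$.

The region to be searched has exponential diameter, and profiles may have exponential variance. So we cannot estimate the gradient to the accuracy that the usual analysis requires. The next lemma shows that the empirical gradient gives a correct cut anyway.

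**Lemma 6** *Suppose $L(\lambda')\ge L(\lambda)+\eta$. Let $\hat x$ be the mean of $k$ independent plans drawn for $\lambda$. Then*
$$\Pr\big[(\lambda'-\lambda)\cdot(\hat x-\mu)\le0\big]\le e^{-\eta k}.$$

*Proof* For one plan $x$,
$$\mathbb E_\lambda\, e^{-(\lambda'-\lambda)\cdot(x-\mu)}=e^{(\lambda'-\lambda)\cdot\mu}\,\frac{Z(e^{-\lambda'})}{Z(e^{-\lambda})}=e^{L(\lambda)-L(\lambda')}\le e^{-\eta}.$$
On the stated event, the product of the $k$ independent copies of this variable is at least 1. Apply Markov's inequality. $\square$

*Proof of Theorem 1* Compute $\mu$ by type-checking the corpus. Put
$$\eta=\varepsilon^2/8,\qquad\delta=\eta/(8m),\qquad B=\lceil c\ln(1/\delta)\rceil+1,$$
with $c$ from Theorem 2. Let $\mathcal K$ be the convex set of $\lambda\in[0,B]^n$ with slack $\delta/2$.

On $\mathcal K$ we have $Z\ge e^{-BR}$. By (1),
$$\mathbb E_\lambda\|x\|\le\sum_{t\ge0}\min(1,e^{BR-\delta t/2})\le(2BR+4)/\delta.$$
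So the partial derivatives of $L$ on $\mathcal K$ are bounded by $\Lambda=m+(2BR+4)/\delta$. Note that $\log\Lambda$ is polynomial in $|S|$ and $\log(m/\varepsilon)$.

Theorem 2 gives an $\eta$-optimal $\lambda^\circ\in[0,B-1]^n$ with slack $\delta$. Let $\Sigma$ be the simplex with vertices $\lambda^\circ$ and $\lambda^\circ+(\eta/\Lambda)1_e$ for $e\in E$. Its points lie in $[0,B]^n$, have slack $\delta$, and are $2\eta$-optimal. The algorithm does not know $\Sigma$.

*Step 1: collecting candidates.* Run the central-cut ellipsoid method [15, Section 3.2] from a ball containing $[0,B]^n$. Treat the current center $\lambda$ as follows.

- If $\lambda$ is outside the box, cut along a violated side.
- Otherwise, estimate each $\sigma_q(\lambda)=\sum_{e\in E_q}e^{-\lambda_e}$ within $\delta/8$. Suppose an estimate exceeds $1-3\delta/4$. By convexity, $\nabla\sigma_q(\lambda)\cdot(\lambda'-\lambda)\le-\delta/8$ for all $\lambda'\in\Sigma$. Cut with this gradient, rounded to within $\delta/(16nB)$ in each coordinate. The cut keeps $\Sigma$.
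- In the remaining case $\lambda\in\mathcal K$. Record it as a *candidate* and draw $k$ plans. Keep the half-space $\{\lambda':(\lambda'-\lambda)\cdot(\hat x-\mu)\ge0\}$, or stop if $\hat x=\mu$.

Run for at most $T=O(n^2\log(nB\Lambda/\eta))$ iterations, enough for the volume to fall below that of $\Sigma$.

Consider a candidate that is not $3\eta$-optimal. Lemma 6 applies to every vertex of $\Sigma$. Except with probability $(n+1)e^{-\eta k}$, we have $\hat x\ne\mu$ and the cut keeps $\Sigma$. Since $\Sigma$ cannot survive all $T$ cuts, some candidate is $3\eta$-optimal, except with probability $T(n+1)e^{-\eta k}$.

*Step 2: merging candidates.* Let $\eta'=\eta/(2T)$. Given two points of $\mathcal K$, we bisect the segment between them. At the current midpoint $\lambda$, draw $k$ plans. Keep the closed half on which $(\lambda'-\lambda)\cdot(\hat x-\mu)\ge0$, breaking ties arbitrarily.

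Let $I$ be the set of points of the original segment where $L$ is within $\eta'$ of its maximum on that segment. By concavity, $I$ is an interval. We claim that the current segment continues to meet $I$.

If $\lambda\in I$, both halves meet $I$. Otherwise, $I$ lies on one side of $\lambda$. By Lemma 6, applied to a maximizer, that side is kept except with probability $e^{-\eta'k}$.

After $\lceil\log_2(nB\Lambda/\eta')\rceil$ bisections, every point of the current segment is within $2\eta'$ of the maximum. We return its midpoint. Merging the candidates one after the other loses at most $2T\eta'=\eta$ in total, and yields a $4\eta$-optimal $\lambda^1\in\mathcal K$.

*Step 3: controlling the size.* Output $\lambda^1+\theta\mathbf 1$, where $\theta=\varepsilon/(2m)$ and $\mathbf 1$ is the all-ones vector. The function $g(t)=L(\lambda^1+t\mathbf 1)$ is concave, and $g'(t)$ is the mean output size minus $m$.

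Since $g'\ge-m$, we have $g(\theta)\ge L^*-4\eta-\varepsilon/2\ge L^*-\varepsilon$. By concavity,
$$g'(\theta)\le\frac{g(\theta)-g(0)}\theta\le\frac{4\eta}\theta=\varepsilon m.$$
So the mean output size is at most $(1+\varepsilon)m$.

*Cost.* The number of cuts and bisections, and the bit sizes of the centers and midpoints, are polynomial in $|S|$ and $\log(\|D\|/\varepsilon)$. For a total failure probability of at most $\beta$, it suffices to take
$$k=\varepsilon^{-2}\,\mathrm{poly}\big(|S|,\log(\|D\|/(\varepsilon\beta))\big).$$
Every plan is drawn at a point of $\mathcal K$, and the output always has slack $\delta/2$. Theorem 4 now gives both (i) and (ii). $\square$

### 6.2 The Oracle Is Needed

The corpus shows that the constraints are satisfiable, so the NP-hardness of satisfiability does not apply directly. The problem is nevertheless hard.

**Proposition 1** *Suppose that a randomized algorithm without an oracle, given a non-recursive schema with keys and inclusions and a corpus, runs in expected polynomial time and outputs a sample of an r-generator that is $\frac12$-optimal with probability at least $\frac12$. Then NP = RP.*

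*Proof* Positive 2-in-4-SAT asks for an assignment that makes exactly two variables true in each clause of four. It is NP-complete [20]. Assume that every variable occurs in a clause. Add two variables $u,v$, and replace each clause by the equation
$$y_1+y_2+y_3+y_4=2(u+v).$$

The 0/1 solutions are the all-zero assignment, the all-one assignment, and the satisfying assignments extended by $u\ne v$. They are closed under complement.

Let the root make one binary choice per variable. Forced leaves and pairs of inequalities $\#a\le\#b$ express the equations. The corpus consists of the two constant assignments.

Fair choices give the uniform distribution $P^\circ$ on the valid documents. By symmetry, its mean profile is $\mu$. For an r-generator of positive quality with distribution $P$, the function $\ln P(d)$ is affine in $x(d)$. So its log-likelihood per document is $\mathbb E_{P^\circ}\ln P$, which falls short of that of $P^\circ$ by $\mathrm{KL}(P^\circ\|P)$.

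By Pinsker's inequality, a $\frac12$-optimal $P$ is within total variation distance $\frac12$ of $P^\circ$. If the instance is satisfiable, $P^\circ$ gives mass at least $\frac23$ to non-constant solutions, so $P$ gives them at least $\frac16$. The algorithm thus finds a satisfying assignment with probability at least $\frac1{12}$. $\square$

## 7 Termination of Continuation-Test Generators

We recall the learning algorithm of [1, Algorithm 2]. A schema is *binary* if each state has at most two transitions. Generation proceeds breadth-first, from left to right. A transition is *feasible* if a valid document can still be completed after it. A visit to a state is *free* if it has two feasible transitions.

The learned generator takes the only feasible transition at a visit that is not free. At a free visit, it uses the relative frequencies among the free visits to that state in the corpus, or $\frac12$ if there are none. A binary schema is *safe* if this generator terminates almost surely for every corpus.

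**Theorem 5** *Safety is undecidable for binary schemas with keys and inclusions, even when the root is the only inner node.*

*Proof* We first explain how to enforce a counting constraint, and then give the reduction.

*Enforcing a counting constraint.* Let the children of the root consist of a *body* followed by a suffix. Take any counting constraint on the body, in disjunctive normal form over inequalities $\ell\ge0$.

Give each inequality its own pair of labels with $\#a\le\#b$. Insert forced leaves in the body so that $\#b-\#a=\ell$ at its end. The suffix selects a disjunct. For each inequality outside that disjunct, it then has a loop emitting $b$-leaves. Multiway choices are made binary using marker leaves.

A body can be completed exactly when it satisfies the constraint. Moreover, every learned generator leaves the suffix almost surely. Indeed, staying in a loop is always feasible. So a corpus document that enters the loop leaves it at a free visit, and the learned exit probability is positive. The exit becomes feasible after finitely many iterations and remains so.

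*Counter machines.* A two-counter machine has locations and moves between distinct locations. Moves may increment or decrement the counters, which start at zero and must stay nonnegative. Some locations require a given counter to be zero. We assume that the halting location is not initial, has no such requirement, and is entered by moves that leave the counters unchanged. Whether it is reachable is undecidable [18].

For an arbitrary sequence of moves, the numbers of uses of the moves determine the counter values. They also determine a *marking* of the locations: entries minus exits, plus one at the initial location.

Call a sequence *faulty* if a counter or a mark is negative, or if a location with a positive mark has its zero requirement violated. A sequence with no faulty prefix is a run of the machine. Call a sequence *finished* if its marking is one at the halting location and zero elsewhere. Both notions are counting constraints.

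*The schema.* The body is
$$(\mathsf y_1\mid\mathsf n_1)(\mathsf y_2\mid\mathsf n_2)\ \mathsf z\,\mathsf z^*\,\mathsf{go}\ \ \mathit{Round}\,(\mathsf{again}\ \mathit{Round})^*\,\mathsf{end},$$
$$\mathit{Round}=(\mathsf C\ \mathit{Move})^*\ \mathsf X\ (\mathsf{skip}\mid\mathsf{look}\,(\mathsf u\mid\mathsf v)).$$
Here *Move* names any move, and the automaton contains a single copy of *Round*. We always require $\#\mathsf C\le\#\mathsf z$. The remaining constraints depend on the first two choices.

- A document starting with $\mathsf y_1\mathsf y_2$ is a *trap*. It must contain no $\mathsf{skip}$, and at least one $\mathsf C$ or $\mathsf v$.
- Any other document is a *simulation*. It must contain no $\mathsf{again}$. If it contains $\mathsf{look}$, its sequence of moves must be finished. If it contains $\mathsf{skip}$, its sequence must be faulty or satisfy $\#\mathsf C=\#\mathsf z$.

The first two choices, the $\mathsf z$-loop, and the choice between $\mathsf u$ and $\mathsf v$ are always free. In a trap, $\mathsf X$ and $\mathsf{again}$ are always feasible.

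Every learned generator therefore leaves the $\mathsf z$-loop almost surely. After that, the body of a simulation has bounded length. The learned probability of $\mathsf{end}$ is positive: its state has free visits only in traps, and every trap ends its body with one.

A generated trap thus terminates almost surely once it contains $\mathsf C$ or $\mathsf v$, and it cannot terminate before. Until then, both are offered at free visits in every round. Consequently, *the generator fails to terminate almost surely if and only if traps have positive probability and both $\mathsf C$ and $\mathsf v$ have learned probability zero.*

*If the machine halts, the schema is not safe.* Take a shortest halting run. Write it as a simulation with $\#\mathsf z>\#\mathsf C$, ending in $\mathsf X\,\mathsf{look}\,\mathsf u\,\mathsf{end}$. Let the corpus contain two copies, starting with $\mathsf y_1\mathsf n_2$ and $\mathsf n_1\mathsf y_2$.

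No proper prefix of the run is faulty or finished, so $\mathsf X$ is infeasible whenever $\mathsf C$ is taken. The final $\mathsf X$ is taken at a free visit. Hence $\mathsf C$ and $\mathsf v$ get probability zero, while traps get probability $\frac14$.

*If the schema is not safe, the machine halts.* Take a corpus that gives $\mathsf C$ and $\mathsf v$ probability zero. It contains no $\mathsf v$, and no $\mathsf C$ taken at a free visit. So it contains no trap.

Some document contains $\mathsf{look}$, since otherwise $\mathsf v$ would get probability $\frac12$. This document is a simulation with a finished sequence. No proper prefix of the sequence is faulty, since $\mathsf X\,\mathsf{skip}$ would then be feasible and the next $\mathsf C$ would be taken at a free visit. The sequence is therefore a halting run. $\square$

Although safety cannot be decided, it can be enforced. A fixed bound on the document size is suggested in [1]. Letting the generator draw the size itself retains all valid documents.

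**Proposition 2** *Every binary schema $S$ with key, inclusion and domain constraints can be translated in linear time into a safe binary schema $S'$ with auxiliary labels. Erasing the auxiliary nodes is a bijection from the valid documents of $S'$ to those of $S$. For corresponding corpora, the optimal continuation-test generator loses at most $1+\ln(m+1)$ in log-likelihood per document.*

*Proof* Add a new root with content $\mathsf z^*r$, where $r$ is the old root label. Follow each old non-root node by a forced sibling leaf $\mathsf z'$. Require $\#\mathsf z=\#\mathsf z'$ by two keys and two inclusions. This gives the bijection.

The $\mathsf z$-loop is generated first, and it bounds the size of the rest. If the valid documents have bounded size, the loop is bounded too. Otherwise, staying in the loop is always feasible, so the learned exit probability is positive. The exit is feasible infinitely often, and is therefore taken almost surely.

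For the quality, keep the optimal probabilities of $S$ and leave the loop with probability $1/(m+1)$. Each old choice is then either as likely as before or forced. On average over the corpus, the loop costs at most $m\ln(1+1/m)+\ln(m+1)$ in log-likelihood. $\square$

## 8 Related Work

The model, the quality measure and the questions studied here come from Abiteboul et al. [1]. Their unconstrained results build on Chi and Geman [9]. The translation of unary keys and inclusions into linear constraints goes back to Fan and Libkin [13].

Conditioned grammars have long been studied in computational linguistics. Abney [2] showed that relative frequencies need not maximize the likelihood under constraints. Johnson et al. [16] use the concavity of the log-likelihood, and turn to a pseudo-likelihood to avoid summing over all valid structures. Cussens [10] gives an EM algorithm for models with failing derivations. These works give no polynomial bound for approaching the optimum. The gap between local masking and global conditioning also arises in constrained decoding for language models [19].

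Algorithms for learning from truncated samples, starting with [11], assume a lower bound on the acceptance probability. Theorem 3 shows that no useful bound of this kind holds here.

Singh and Vishnoi [21] reduce maximum-entropy computations to counting through the ellipsoid method. Straszak and Vishnoi [23] bound the parameters by the truncation that we adapt in Theorem 2. Both treat finite supports. Bendkowski, Bodini and Dovgal [4] tune Boltzmann samplers by convex optimization, for specifications that are not conditioned on counting constraints.

Drawing the counts first and the tree afterwards is the method of Devroye [12] for Galton–Watson trees of a given size. Bodini and Ponty [6] sample context-free words of prescribed composition by rejection. Sportiello [22] obtains linear time for irreducible context-free structures of a given size.

The closest sampler is that of Bodini and Durand [5]. For every context-free specification, they sample objects of a given size exactly in expected linear time, and confine all rejections to a profile phase of polylogarithmic cost. The two-phase design is therefore not new. Section 5.2 is a counterpart of their result for input weights, unbounded sizes and general counting constraints. Lemma 4 is in the spirit of discrete John theorems [24].

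To our knowledge, the optimization of restart generators, their exact simulation in time polynomial in the schema with an NP oracle, the bounds on their restarts, and the undecidability of safety are new.

## 9 Conclusions

Under key, inclusion and domain constraints, a generator can be valid, terminating, efficient, and within any $\varepsilon$ of the best restart generator. This takes an NP oracle when the schema is part of the input, and no oracle when it is fixed. The proofs of Theorems 1, 2 and 4 use only the grammar of the schema, so they also apply to the derivation trees of arbitrary context-free grammars under counting constraints.

Several questions remain. Our optimality is relative to restart generators, and we have not compared their optimum with that of continuation-test generators. It would be useful to identify classes of schemas of unbounded size for which plans can be drawn without an oracle. Finally, we have optimized the likelihood of skeletons only, and the joint optimization of skeletons and data values is open.
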